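# The Exact Precision of Identifying Many Rectangular Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ separated rectangular signals, with unknown positions, shapes and amplitudes, in a $D$-dimensional array of Gaussian noise. We ask how well the worst of them can be recovered, as measured by the similarity $|I\cap J|/\sqrt{|I||J|}$. Suppose that the standardized strength $\lambda$ is large enough for all signals to be found. We show that, in every fixed dimension and as $K\to\infty$, the minimax worst similarity $s$ satisfies
$$1-s^2=(4+o(1))\log K/\lambda^2 .$$
Maximizers of the scan statistic, penalized or not, attain only the square of this similarity. The result gives the sharp identification boundary for polynomially many rectangles at every Hamming tolerance. The optimal procedure needs no knowledge of $K$, $\lambda$ or the tolerance. It rests on a sharp dimension-free inequality for rounding a function to a rectangle.

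## 1 Introduction

A copy number profile or an image may contain a great many short regions of elevated mean. Detection asks whether there is any such region, while identification asks for the support of each. Detection is well understood. See [1, 6, 7, 9] for one interval or rectangle, [14] for many blocks, and [8] for false discovery rate control with many change points.

Identification was studied for short segments by Jeng, Cai and Li [12]. Kou [13] treated intervals and rectangles of polynomial size. That paper shows that the penalized scan recovers a single support, with similarity tending to one, as soon as the signal is detectable. It also considers a polylogarithmic number of signals, and leaves the case of polynomially many open.

Two things are known when the number $K$ of signals is large. For blocks of one site, the boundary for finding all of them is classical [5, 11]. For change points in a sequence, the worst location error is known up to constant factors [10, 17]. But with polynomially many blocks and $\lambda^2\asymp\log n$, that error is a constant fraction of the block length. An unspecified constant then says little about whether the supports have been recovered.

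In this paper we ask for the best similarity that can be guaranteed for all the rectangles at once, and whether the scan attains it. The answers are, to first order,
$$\sqrt{1-\frac{4\log K}{\lambda^2}}\quad\text{for the best procedure},\qquad 1-\frac{4\log K}{\lambda^2}\quad\text{for the scan}.$$
Neither depends on the dimension. We also find the optimal number of badly recovered rectangles at each tolerance, and one procedure attains all of these numbers.

For a single change point, it is known that maximum likelihood can be improved in the large deviation sense by taking a centre of the plausible values; see [16] for the general theory. For rectangles it is not clear that a good centre exists. There are $2D$ unknown faces, the amplitude is unknown, and the errors are not small. Our main tool, Theorem 5, shows that a centre always exists and is as good as a two-point lower bound allows. To our knowledge this inequality and the exact constants are new.

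Section 2 gives the model and the lower bounds. Section 3 presents the rounding inequality, and Section 4 the optimal procedure. Section 5 compares it with the scan, and Section 6 is a discussion. All proofs are in the Appendix.

We close with some notation. The dimension $D$ is fixed and $N=n^D$. Each site of $\{1,\dots,n\}^D$ is identified with a unit cube in $(0,n]^D$, so arrays are elements of $L^2(\mathbb R^D)$. A *rectangle* is a product $J=J_1\times\dots\times J_D$ of bounded intervals of positive length, and a *grid rectangle* is one that is a union of sites. We write
$$u_J=\mathbf 1_J/\sqrt{|J|},\qquad \rho(I,J)=\langle u_I,u_J\rangle,\qquad Y(J)=\langle Y,u_J\rangle .$$
Thus $1-\rho$ is the Hamming distance of [12, 13]. The dilate of $J$ about its centre by a factor $w$ is $wJ$. We let $\Delta(I,J)$ be the least $w\ge1$ with $I\subset wJ$ and $J\subset wI$, up to boundaries. For $w'\geq 1$, $I\subset wJ$ implies $w'I\subset ww'J$, so $\Delta$ is submultiplicative. Finally, $\bar\Phi$ is the standard normal upper tail, and "with high probability" means with probability tending to one.

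## 2 Many rectangular signals under Gaussian white noise

We observe
$$Y=\sum_{j=1}^K\lambda_j u_{I_j}+Z, \tag{1}$$
where $Z$ has independent standard normal entries. The amplitude on $I_j$ is $\mu_j=\lambda_j/\sqrt{|I_j|}$.

Fix $\beta\in(0,1)$. We assume throughout that $K\to\infty$ and $\limsup\log K/\log N<\beta$. Let $\Theta_R(K,\lambda)$ be the class of signals (1) in which

- each $I_j$ is a grid rectangle with $|I_j|\ge N^{1-\beta}$;
- each $\lambda_j\ge\lambda$;
- the dilates $RI_1,\dots,RI_K$ are disjoint.

The shapes, sizes and amplitudes may all differ. The separation factor $R$ is a constant.

A procedure reports rectangles $\hat I_1,\dots,\hat I_{\hat K}$, whose endpoints need not be integers. The number of signals that it misses at similarity $s$ is
$$F(s)=\#\{j:\ \rho(\hat I_i,I_j)<s\text{ for all }i\}.$$

**Definition 1.** A procedure *identifies with similarity $s$* if $P(\hat K\le K,\ F(s)=0)\to1$ uniformly over $\Theta_R(K,\lambda)$.

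Two quantities govern the problem:
$$\lambda_0=\sqrt{2\beta\log N}+\sqrt{2\log K},\qquad s_\tau=\sqrt{1-\frac{4\tau\log K}{\lambda^2}}\quad(0<\tau<2).$$
If $\lambda\ge\lambda_0$, then $\lambda^2\ge8\log K$. So $s_\tau$ is well defined and $s_1\ge1/\sqrt2$.

**Theorem 2.** *Fix $R\geq1$ and consider any procedure, which may depend on $K$ and $\lambda$.*

*(a) If $\lambda\le\lambda_0-\epsilon\sqrt{\log N}$ for some $\epsilon>0$, then for every fixed $s>0$,*
$$\inf_{\Theta_R(K,\lambda)}P\big(\hat K\le K,\ F(s)=0\big)\to0 .$$

*(b) If $\lambda_0\le\lambda\le n^{o(1)}$, then for all fixed $\tau\in(0,1)$ and $\eta>0$,*
$$\sup_{\Theta_R(K,\lambda)}P\big(2F(s_\tau)+(\hat K-K)_+\ge K^{1-\tau-\eta}\big)\to1 .$$

Part (a) is the familiar obstruction of [5, 11]. Part (b) shows that similarity tending to one requires $\lambda^2\gg\log K$, even if $K^{o(1)}$ extra rectangles may be reported. Hence, for polynomially many signals, no constant multiple of $\sqrt{\log n}$ is strong enough for consistency. The meaningful question is which fixed similarity can be reached.

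## 3 Rounding a function to a rectangle

For unit vectors $f,u$ in a real Hilbert space, put
$$c_f(u)=\big(2\langle f,u\rangle^2-1\big)_+ ,$$
and write $c_f(I)=c_f(u_I)$. We want one rectangle $J$ with $\rho(I,J)^2\ge c_f(I)$ for all $I$. We begin with the univariate case.

**Proposition 3.** *Let $f\in L^2(\mathbb R)$ be a unit vector and let $\mathcal U$ be any family of intervals. Suppose that $\mathcal S=\{U\in\mathcal U:c_f(U)>0\}$ is not empty. Define*
$$\ell=\inf_{U\in\mathcal S}\frac{|U|}{c_f(U)},\qquad y=\sup_{U\in\mathcal S}\Big\{\inf U+\sqrt{c_f(U)\,|U|\,\ell}\Big\}.$$
*Then $V=(y-\ell,y]$ satisfies $\rho(U,V)^2\ge c_f(U)$ for every $U\in\mathcal U$.*

If $\mathcal S$ is empty, any interval has this property. The proof is a pairwise intersection argument, in the spirit of hyperconvexity [2].

To pass to higher dimensions we use the singular value decomposition. The function $c_f$ turns out to factorize with no loss.

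**Proposition 4.** *Let $f=\sum_k\sigma_k\,e_k\otimes e_k'$ be the singular value decomposition of a unit vector in $H\otimes H'$, with $\sigma_1\ge\sigma_2\ge\cdots$. For all unit vectors $u\in H$ and $u'\in H'$,*
$$c_f(u\otimes u')\le c_{e_1}(u)\,c_{e_1'}(u').$$

Given a unit vector $f\in L^2(\mathbb R^D)$, split off the first coordinate and take the leading singular pair $(f_1,f')$. Repeat with $f'$, and so on, until unit vectors $f_1,\dots,f_D\in L^2(\mathbb R)$ are obtained. This is the rank-one case of the sequential decomposition in [15]. Apply Proposition 3 to each $f_d$, and let $\operatorname{Round}(f)$ be the product of the $D$ resulting intervals.

**Theorem 5.** *For every $D$, every unit vector $f\in L^2(\mathbb R^D)$ and every rectangle $I$ with sides in $\mathcal U$,*
$$\rho\big(I,\operatorname{Round}(f)\big)^2\ \ge\ 2\langle f,u_I\rangle^2-1 .$$
*Consequently, for every nonzero $f$ and every $\lambda>0$,*
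$$1-\rho\big(I,\operatorname{Round}(f/\|f\|)\big)^2\le\frac{2\,\|f-\lambda u_I\|^2}{\lambda^2}. \tag{2}$$

We may take $\mathcal U$ to be all intervals. The procedure below uses the finite family of grid intervals.

**Remark 1.** The inequality is sharp at every level. Let $Q\subset Q'$ be rectangles and let $f$ be proportional to $u_Q+u_{Q'}$. Then $c_f(Q)=c_f(Q')=\rho(Q,Q')$. By Lemma 9 below, every set $J$ has $\rho(J,Q)\rho(J,Q')\le\rho(Q,Q')$. So equality must hold at both $Q$ and $Q'$.

## 4 An optimal identification procedure

The procedure $\mathcal P_n$ depends only on a slack $\epsilon\in(0,1/2]$. Put
$$g=\lceil(10D/\epsilon)^2\rceil,\quad a=2g+1,\quad w=9a,\quad R_0=9w^{D+1},\quad \gamma=\frac1{4D}.$$

**Step 1: find the signals.** Call a grid rectangle $J$ *significant* if
$$Y(J)>\sqrt{2\log(N/|J|)}+2\epsilon\sqrt{\log N}.$$
Call it a *peak* if it is significant and $Y(J)\ge Y(J')$ for all grid rectangles $J'$ with $\Delta(J,J')\le w^{D+1}$. Discard a peak $J$ if $wJ$ contains a peak of smaller volume. Let $\hat K$ be the number of peaks that remain. If $\hat K=0$, report nothing. Otherwise put $q=1+\log\hat K$.

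**Step 2: bin the data.** For each remaining peak $J$ and each coordinate $d$, put $b_d=q|J_d|/Y(J)^2$. Let $h_d$ be the largest number $2^k$, $k\in\mathbb Z$, that is at most $q^{-\gamma}b_d$. The *cut points* are the multiples of $h_d$ that lie in $11J_d$ and within distance $q^\gamma b_d$ of an endpoint of $J_d$. Consecutive cut points bound intervals, and the products of these intervals are the *cells*. Let $f$ be the orthogonal projection of $Y$ onto the span of the indicators of the cells.

**Step 3: round.** Report $\operatorname{Round}(f/\|f\|)$, or $J$ itself if $f=0$.

**Theorem 6.** *Suppose that $R\ge R_0$ and $\lambda\ge\lambda_0+3\epsilon\sqrt{\log N}$. For all fixed $\tau\in(0,2)$ and $\eta>0$, the procedure $\mathcal P_n$ satisfies*
$$\inf_{\Theta_R(K,\lambda)}P\big(\hat K=K,\ F(s_\tau)\le K^{1-\tau+\eta}\big)\to1 .$$
*In particular, it identifies with similarity $s_\tau$ for every $\tau\in(1,2)$. If there is no signal, it reports nothing with high probability.*

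Theorems 2 and 6 match. The minimax worst similarity jumps at $\lambda_0$ from zero to at least $1/\sqrt2$, and afterwards follows $s_1$. At the stricter similarity $s_\tau$ with $\tau<1$, the optimal number of misses is $K^{1-\tau+o(1)}$.

Substituting a polynomial $K$ into the two theorems settles the case left open in [13].

**Corollary 7.** *Let $K=\lfloor N^\kappa\rfloor$ with $0<\kappa<\beta$, let $\lambda^2=2r\log N$, and fix $\delta\in(0,1)$. Put*
$$r^*(\delta)=\max\Big\{(\sqrt\beta+\sqrt\kappa)^2,\ \frac{2\kappa}{\delta(2-\delta)}\Big\}.$$
*If $r>r^*(\delta)$, then $\mathcal P_n$ identifies with similarity $1-\delta$, provided $\epsilon$ is small enough and $R\ge R_0$. If $r<r^*(\delta)$, no procedure does so, for any $R$.*

**Remark 2.**

1) Step 1 prefers small peaks, as in the narrowest-over-threshold principle of [3]. Some such device is needed. If $m$ equal intervals are spaced $G$ lengths apart, the interval spanning them has standardized mean about $\lambda\sqrt{m/G}$. When $m\gg G$, a rule that starts from the global maximizer of the scan will merge them. This already happens for $G=\log^{3/2}n$ and $m=\log^2n$, so the multiple-signal theorem of [13] appears to need a further restriction on clustering.

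2) If all sides of the true rectangles are much longer than $\lambda^2/\log K$, the reported endpoints may be rounded to integers without affecting Theorem 6.

## 5 Comparison with the scan

We give the scan the advantage of knowing roughly where each signal is. Let $\mathcal N(I)$ be the set of grid rectangles $J$ with $\Delta(I,J)\le R_0$. Let $\hat J_j$ maximize $Y(J)-\pi(J)$ over $\mathcal N(I_j)$. Here either $\pi=0$, or $\pi(J)=\sqrt{2\log(eN/|J|)}$ is the penalty used in [13]. Put
$$F^{\rm scan}(s)=\#\{j:\rho(\hat J_j,I_j)<s\}.$$

**Theorem 8.** *Suppose that $\lambda_0\le\lambda\le n^{o(1)}$. Let the signals be cubes of side $\lceil n^{1-\beta}\rceil$ and strength $\lambda$, whose $R_0$-dilates are disjoint and lie inside the array. Then*
$$F^{\rm scan}(s_\tau^2)=K^{1-\tau+o_p(1)}\qquad\text{for each }\tau\in(0,1),$$
*and $F^{\rm scan}(s_\tau^2)=0$ with high probability for each $\tau\in(1,2)$.*

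So the scan makes about as many errors at similarity $s^2$ as the optimal procedure makes at similarity $s$. In Corollary 7, its boundary has $2\kappa/\delta$ in place of $2\kappa/\{\delta(2-\delta)\}$. The table gives the two boundaries for $\beta=1/2$ and $\kappa=1/4$. The entries are values of the asymptotic formulas, not simulation results.

| Hamming tolerance $\delta$ | 0.4 | 0.3 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|---|
| optimal $r$ | 1.46 | 1.46 | 1.46 | 2.63 | 5.13 |
| $r$ needed by the scan | 1.46 | 1.67 | 2.50 | 5.00 | 10.00 |

## 6 Extensions and Discussion

### 6.1 Other families of sets

Proposition 4 holds in any Hilbert spaces. The rounding inequality therefore passes to products of any families that satisfy it separately.

It fails for arbitrary sets. Take disjoint sets $A$ and $B$ with $|A|=1$ and $|B|=b$ small, and let $f$ be proportional to $\mathbf 1_A+\frac12\mathbf 1_B$. Every $I$ with $A\subset I\subset A\cup B$ has $c_f(I)=1-b/2+O(b^2)$. But for any set $J$, the choice $I=A\cup(B\setminus J)$ gives $\rho(I,J)^2\le1/(1+b)$. It would be interesting to know whether discs or rotated rectangles satisfy the inequality.

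### 6.2 Discussion

Our boundary for finding the signals is sharp only up to $\epsilon\sqrt{\log N}$, which is coarser than the margin in [13] for one signal. We have not tried to optimize $R_0$. Step 1 runs in polynomial time, but we make no claim of near-linear time. The best similarity when the gaps between rectangles are comparable to their sides remains open.

## Appendix

We use three outside results.

- **Gaussian concentration** [4]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **Dudley's entropy bound** [4] for the expected supremum of a Gaussian process.
- **The null bound** [7, Theorem 2.1], applied with the indicator kernel. For fixed $D$, it gives
$$\max_J\big\{|Z(J)|-\sqrt{2\log(N/|J|)}\big\}=O_p(1), \tag{3}$$
where the maximum is over all grid rectangles.

The letter $C$ denotes constants that depend only on $D$ and $\epsilon$.

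### A.1 Proofs for Section 2

**Lemma 9.** *(i) If two rectangles satisfy $\rho(I,J)\ge s>0$, then $s^2\le|J|/|I|\le s^{-2}$ and $\Delta(I,J)\le1+2/s^2$.*

*(ii) If $Q\subset Q'$, then for every set $J$ of finite positive measure,*
$$\rho(J,Q)\rho(J,Q')\le\rho(Q,Q'),\qquad \rho(J,Q)+\rho(J,Q')\le1+\rho(Q,Q').$$

*Proof.* (i) The similarity of two sets is at most the square root of the smaller volume over the larger. Also $\rho(I_d,J_d)\ge\rho(I,J)$ for every $d$. So corresponding sides intersect and have length ratio at most $s^{-2}$, which gives the bound on $\Delta$.

(ii) The first inequality follows from $|J\cap Q|\,|J\cap Q'|\le|Q|\,|J|$. The second follows from it, because $x+y\le1+xy$ on $[0,1]^2$. ∎

**Proof of Theorem 2.** Let $\ell=\lceil n^{1-\beta}\rceil$ and let $G$ be an odd integer with $G\sim\log^2n$. The array contains $M=\lfloor n/(G\ell)\rfloor^D=N^{\beta-o(1)}$ disjoint cubes of side $G\ell$, which we call slots. Let $Q$ denote the central cube of side $\ell$ in a slot.

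Every signal used below lies in $9Q$ for its slot, so the separation condition holds for large $n$. By Lemma 9(i), a rectangle whose similarity to such a signal is bounded away from zero lies inside the same slot.

(a) Choose $K$ of the $M$ slots uniformly at random, and put the signal $\lambda u_Q$ in each. If $\hat K\le K$ and $F(s)=0$, then the slots containing a reported rectangle are exactly the chosen ones.

The most probable set of slots given the data consists of those with the $K$ largest values of $Y(Q)$. The smallest value among the chosen slots is $\lambda-\sqrt{2\log K}+o_p(1)$. The largest value among the others is $(1+o_p(1))\sqrt{2\beta\log N}$. So even the Bayes rule fails with high probability.

(b) Obtain $Q'\supset Q$ by lengthening the first side of $Q$ by the least integer amount that makes $\rho(Q,Q')<s_\tau^2$. Since $s_\tau^2>1/2$, the new side has length at most $4\ell$. One further unit of length changes the similarity by $O(1/\ell)=o(\log K/\lambda^2)$. Hence
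$$1-\rho(Q,Q')=(4\tau+o(1))\log K/\lambda^2 .$$

In each of $K$ fixed slots, put $\lambda u_Q$ or $\lambda u_{Q'}$ according to independent fair coins. The Bayes error for guessing one coin is
$$p=\bar\Phi\big(\lambda\|u_Q-u_{Q'}\|/2\big)=\bar\Phi\Big(\lambda\sqrt{(1-\rho(Q,Q'))/2}\Big)=K^{-\tau+o(1)} .$$
The coins are independent given the data. So the number $W$ of wrong guesses made by any rule is stochastically at least $\mathrm{Bin}(K,p)$.

Given a procedure, guess $Q'$ when the slot contains exactly one reported rectangle and this rectangle has similarity at least $s_\tau$ to $Q'$. Otherwise guess $Q$. By Lemma 9(ii), no rectangle has similarity at least $s_\tau$ to both $Q$ and $Q'$. A wrong guess therefore means that the signal is missed, or that the slot contains two or more reported rectangles.

The number of slots of the second kind is at most $(\hat K-K)_+$ plus the number of the $K$ slots containing no reported rectangle. Each of the latter is a miss. Thus $W\le2F(s_\tau)+(\hat K-K)_+$. Since $Kp\to\infty$, we have $W\ge Kp/2$ with high probability, and (b) follows. ∎

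### A.2 Proofs for Section 3

**Proof of Proposition 3.** Write $c=c_f$ and take $U,U'\in\mathcal S$. The Gram matrix of $u_U$ and $u_{U'}$ has largest eigenvalue $1+\rho(U,U')$. Therefore $\langle f,u_U\rangle^2+\langle f,u_{U'}\rangle^2\le1+\rho(U,U')$, which gives
$$\rho(U,U')\ge\frac{c(U)+c(U')}2\ge\sqrt{c(U)c(U')}. \tag{4}$$
Since $\rho(U,U')^2\le|U'|/|U|$, it follows that $c(U)|U|\le|U'|/c(U')$. Hence
$$c(U)|U|\le\ell\le|U|/c(U)\qquad(U\in\mathcal S),$$
and in particular $0<\ell<\infty$.

Put $t_U=\sqrt{c(U)|U|\ell}$. The last display says that $t_U\le\min(\ell,|U|)$. We must show that $|U\cap V|\ge t_U$.

By (4), the intervals $U$ and $U'$ intersect, and
$$\sup U-\inf U'\ \ge\ |U\cap U'|\ \ge\ \frac{t_Ut_{U'}}{\ell}\ \ge\ t_U+t_{U'}-\ell .$$
The last step is $(\ell-t_U)(\ell-t_{U'})\ge0$. Taking the supremum over $U'$ shows that $y$ is finite and that $\sup U-(y-\ell)\ge t_U$. By the definition of $y$, we also have $y-\inf U\ge t_U$. Therefore
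$$|U\cap V|=\min\{|U|,\ \ell,\ y-\inf U,\ \sup U-(y-\ell)\}\ge t_U .\qquad∎$$

**Proof of Proposition 4.** Put $\alpha=|\langle u,e_1\rangle|$ and $\bar\alpha=\sqrt{1-\alpha^2}$. Define $\alpha'$ and $\bar\alpha'$ in the same way from $u'$ and $e_1'$. By Cauchy–Schwarz applied to the terms with $k\geq2$,
$$|\langle f,u\otimes u'\rangle|\le\sigma_1\alpha\alpha'+\sigma_2\bar\alpha\bar\alpha',\qquad\text{where }\sigma_1^2+\sigma_2^2\le1. \tag{5}$$

We may assume that $c_f(u\otimes u')>0$. If $\alpha\alpha'\le\bar\alpha\bar\alpha'$, then, since $\sigma_1\ge\sigma_2$, the bound in (5) is at most
$$\tfrac12(\sigma_1+\sigma_2)(\alpha\alpha'+\bar\alpha\bar\alpha')\le1/\sqrt2 .$$
This contradicts the assumption. So $\alpha\alpha'>\bar\alpha\bar\alpha'$, which means that $\alpha^2+\alpha'^2>1$.

Applying Cauchy–Schwarz to (5) gives
$$0<c_f(u\otimes u')\le2(\alpha^2\alpha'^2+\bar\alpha^2\bar\alpha'^2)-1=(2\alpha^2-1)(2\alpha'^2-1).$$
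The two factors on the right have a positive product and a positive sum. Both are therefore positive, and they equal $c_{e_1}(u)$ and $c_{e_1'}(u')$. ∎

**Proof of Theorem 5.** Write $\operatorname{Round}(f)=V_1\times\dots\times V_D$. Use Proposition 4 repeatedly, and then Proposition 3:
$$c_f(I)\le\prod_dc_{f_d}(I_d)\le\prod_d\rho(I_d,V_d)^2=\rho(I,\operatorname{Round}(f))^2 .$$
For (2), the squared distance from $\lambda u_I$ to the line through $f$ is $\lambda^2(1-\langle f/\|f\|,u_I\rangle^2)$. This is at most $\|f-\lambda u_I\|^2$. ∎

### A.3 Proofs for Section 4

We first study the scan near one signal. Given $I$, apply the coordinatewise affine map that takes $I$ to the unit cube. Let $x(J)\in\mathbb R^{2D}$ list the endpoints of the image of $J$.

**Lemma 10.** *Let $I$ be a grid rectangle and let $0<\delta\le1$.*

*(i) If $\Delta(I,J)\le R_0$ and $\Delta(I,J')\le R_0$, then*
$$C^{-1}\|x(J)-x(J')\|_1\le1-\rho(J,J')\le C\|x(J)-x(J')\|_1 .$$
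*Moreover $|\pi(J)-\pi(I)|\le C(1-\rho(I,J))$ for $J\in\mathcal N(I)$.*

*(ii) $E\max\{|Z(J)-Z(I)|:J\in\mathcal N(I),\ 1-\rho(I,J)\le\delta\}\le C\sqrt\delta$.*

*(iii) Suppose that $Y=\lambda u_I+Z$ on $R_0I$, and let $\hat J$ maximize $Y-\pi$ over $\mathcal N(I)$. Then*
$$P\big(1-\rho(\hat J,I)\ge\delta\big)\le\exp\Big\{-\tfrac12\big(\lambda\sqrt{\delta/2}-C\big)_+^2\Big\}.$$

*Proof.* (i) After rescaling, all endpoints are bounded and all sides have length in $[1/R_0,R_0]$. For two intervals,
$$\rho(U,V)^2=\Big(1-\frac{|U\setminus V|}{|U|}\Big)\Big(1-\frac{|V\setminus U|}{|V|}\Big).$$
If they intersect, $|U\triangle V|$ is the sum of the two endpoint differences. If they do not, both $1-\rho$ and that sum are of order one. This proves the first claim in one dimension.

In general, $1-\rho$ lies between the maximum and the sum of the $D$ one-dimensional distances. For the penalty, note that
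$$|\pi(J)-\pi(I)|\le\big|\log(|J|/|I|)\big|\le C\|x(J)-x(I)\|_1 .$$

(ii) The process $Z(J)$ has canonical distance $\sqrt{2(1-\rho)}$. By (i), the index set has diameter at most $C\sqrt\delta$, and it is covered by $(C/t)^{4D}$ balls of radius $t\sqrt\delta$ for each $t\le1$. Dudley's bound gives the claim.

(iii) If $J\ne I$ scores at least as much as $I$, then by (i),
$$X(J):=\frac{Z(J)-Z(I)}{\|u_J-u_I\|}\ge(\lambda-C)\sqrt{\frac{1-\rho(I,J)}2}.$$
Consider the shell $2^k\delta\le1-\rho(I,J)<2^{k+1}\delta$, for $k\ge0$. On it the variables $X(J)$ have variance one, and their maximum has mean at most $C$ by (ii).

Put $z=(\lambda-C)\sqrt{\delta/2}-C$. If $z\ge3$, Gaussian concentration bounds the probability by
$$\sum_{k\ge0}e^{-2^kz^2/2}\le e^{-(z-1)^2/2}.$$
Enlarging $C$ gives the stated bound, which is trivial for the remaining $z$. ∎

For the rest of this subsection, assume the conditions of Theorem 6 and take $\pi=0$. Let $\hat J_j$ be the almost surely unique maximizer of $Y$ over $\mathcal N(I_j)$. Let $\mathcal G$ be the event that

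- **(G1)** $|Z(J)|\le\sqrt{2\log(N/|J|)}+\epsilon\sqrt{\log N}$ for all grid rectangles $J$;
- **(G2)** $Z(I_j)\ge-\sqrt{2\log K}$ for all $j$;
- **(G3)** $1-\rho(\hat J_j,I_j)\le\min\{1/2,\ 5\log K/\lambda_j^2\}$ for all $j$.

Then $P(\mathcal G)\to1$ uniformly over the class. Indeed, (G1) follows from (3), and (G2) from a union bound. For (G3), use Lemma 10(iii) and a union bound, noting that $\lambda_j/2\ge\sqrt{2\log K}+\epsilon\sqrt{\log N}$.

**Lemma 11.** *For large $n$, on $\mathcal G$, the peaks that remain after Step 1 are exactly $\hat J_1,\dots,\hat J_K$.*

*Proof.* By (G3) and Lemma 9(i),
$$\Delta(\hat J_j,I_j)\le9,\qquad 1/4\le|\hat J_j|/|I_j|\le4 .$$
We establish three facts.

*(A) Each $\hat J_j$ is a peak.* By (G2),
$$Y(\hat J_j)\ge Y(I_j)\ge\sqrt{2\beta\log N}+3\epsilon\sqrt{\log N}.$$
Since $|\hat J_j|\ge N^{1-\beta}/4$, this makes $\hat J_j$ significant. All its competitors in Step 1 belong to $\mathcal N(I_j)$, by submultiplicativity of $\Delta$.

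*(B) If $J$ is a peak, then $I_j\subset aJ$ for some $j$.* Let $m=EY$ and $m(J)=\langle m,u_J\rangle$. By (G1), we have $m(J)>\epsilon\sqrt{\log N}$, and every grid rectangle $J'$ has $|Z(J')|\le2\sqrt{\log N}$.

Suppose that no signal is contained in $aJ$. Then each signal meeting $J$ extends beyond one of the $2D$ faces of $aJ$. For some face, the signals that extend beyond it carry at least a fraction $1/(2D)$ of $\int_Jm$.

Extend $J$ by $g$ side lengths towards that face. The result is a grid rectangle $J'$ with $|J'|=(g+1)|J|$ and $\Delta(J,J')\le a$. Each of these signals covers the whole extension in that coordinate, so its overlap grows by a factor of at least $g+1$. Hence
$$m(J')\ge\frac{\sqrt{g+1}}{2D}\,m(J)\ge\Big(1+\frac4\epsilon\Big)m(J)>m(J)+4\sqrt{\log N}.$$
This gives $Y(J')>Y(J)$, a contradiction.

*(C) If $J\ne\hat J_j$ is a peak and $I_j\subset aJ$, then $|J|>|\hat J_j|$.* Suppose otherwise, so that $|J|\le4|I_j|$. Each side of $J$ is at least $1/a$ times the corresponding side of $I_j$, and hence at most $4a^{D-1}$ times that side. It follows that $J\subset4(a+1)a^{D-1}I_j$, so $\Delta(J,I_j)\le w^D$.

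Thus $J\in\mathcal N(I_j)$ and $\Delta(J,\hat J_j)\le w^{D+1}$. As $J$ is a peak, $Y(J)\ge Y(\hat J_j)$. This contradicts the uniqueness of the maximizer.

Now let $J$ be a peak other than $\hat J_1,\dots,\hat J_K$. By (B), $\hat J_j\subset9I_j\subset wJ$ for some $j$, and by (C) this peak has smaller volume. So $J$ is discarded.

Conversely, let $J\ne\hat J_j$ be a peak contained in $w\hat J_j$. Then $aJ\subset w^2I_j$. By separation, the signal given by (B) must be $I_j$. By (C), $|J|>|\hat J_j|$. So $\hat J_j$ is retained. ∎

**Proof of Theorem 6.** If there is no signal, (G1) shows that no rectangle is significant.

Otherwise, work on $\mathcal G$. By Lemma 11, $\hat K=K$ and $q=1+\log K$. Fix $j$, and write $I=I_j$ and $J=\hat J_j$. Let $V$ be the span of the cell indicators in Step 2, and let $P_V$ be the projection onto it.

By (G1) and (G2),
$$\lambda_j/2\le Y(J)\le\lambda_j+2\sqrt{\log N}\le C\lambda_j .$$
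Hence $b_d$ is within a constant factor of the deterministic number $b_d^*=q|I_d|/\lambda_j^2$, and $b_d^*\le|I_d|$. By (G3) and Lemma 10(i), each endpoint of $J_d$ is within $Cb_d^*$ of the corresponding endpoint of $I_d$.

*Bias.* For large $K$, the multiples of $h_d$ nearest to the endpoints of $I_d$ are cut points. They lie within $Cb_d^*+h_d\le q^\gamma b_d$ of the endpoints of $J_d$. They also lie in $11J_d$, because $I_d\subset9J_d$ and $h_d=o(|J_d|)$.

These points define a rectangle $I'$ with $u_{I'}\in V$. By Lemma 10(i),
$$\lambda_j^2\|u_I-P_Vu_I\|^2\le\lambda_j^2\|u_I-u_{I'}\|^2\le Cq^{1-\gamma}.$$
All cells lie in $11J\subset99I$, so no other signal contributes to $f$.

*Noise.* Let $h_d^*$ be the largest power of two that is at most $q^{-\gamma}b_d^*/C$. For $C$ large enough, every cut point is a multiple of $h_d^*$ and lies within $Cq^\gamma b_d^*$ of an endpoint of $I_d$.

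Using all such multiples as cut points defines a deterministic space $V_j^*\supset V$, with
$$\dim V_j^*\le(Cq^{2\gamma})^D\le C\sqrt q .$$
The variable $\xi_j=\|P_{V_j^*}Z\|$ is a 1-Lipschitz function of $Z$, and $E\xi_j^2\le\dim V_j^*$. Therefore
$$P\big(\xi_j>Cq^{1/4}+t\big)\le e^{-t^2/2}\qquad(t\geq0). \tag{6}$$

*Conclusion.* On $\mathcal G$ we have $\|f-\lambda_ju_I\|\le\xi_j+Cq^{(1-\gamma)/2}$. By (2), the reported rectangle $\hat I_j$ satisfies
$$1-\rho(\hat I_j,I_j)^2\le\frac{2\big(\xi_j+Cq^{(1-\gamma)/2}\big)^2}{\lambda^2}.$$
This bound is trivial if $f=0$.

So signal $j$ can be missed at similarity $s_\tau$ only if $\xi_j>\sqrt{2\tau\log K}-Cq^{(1-\gamma)/2}$. By (6), this has probability at most $K^{-\tau+o(1)}$, uniformly in $j$ and over the class. Markov's inequality completes the proof. ∎

### A.4 Proof for Section 5

**Proof of Theorem 8.** Put $\delta=1-s_\tau^2=4\tau\log K/\lambda^2$. The events $A_j=\{\rho(\hat J_j,I_j)<1-\delta\}$ depend on disjoint parts of the array, so they are independent. Lemma 10(iii) gives $P(A_j)\le K^{-\tau+o(1)}$, which proves the claim for $\tau>1$. It remains to prove the matching lower bound on $P(A_j)$ for $\tau<1$.

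Write $Q=I_j$ and fix $\eta\in(0,1/4)$. Lengthen one side of $Q$ to get $Q'\in\mathcal N(Q)$ with
$$\delta':=1-\rho(Q,Q')=(1+\eta+o(1))\delta .$$
Consider the law under which the mean on $R_0Q$ is
$$m=\lambda\big\{(\tfrac12-\eta)u_Q+(\tfrac12+\eta)u_{Q'}\big\}.$$
For every $J$ with $\rho(J,Q)\ge1-\delta$, Lemma 9(ii) gives
$$m(Q')-m(J)\ge2\eta\lambda\{\rho(J,Q)-\rho(Q,Q')\}\ge\eta^2\lambda\delta$$
for large $n$.

By Lemma 10, the noise and the penalty change these differences by $O_p(\sqrt\delta)$ and $O(\delta)$ respectively, uniformly in $J$. Both are negligible, because $\lambda\sqrt\delta\to\infty$. So, under this law, $A_j$ has probability at least $1/2$ for large $n$.

The Neyman–Pearson lemma now gives, under the true law,
$$P(A_j)\ge\bar\Phi\big(\|m-\lambda u_Q\|\big)=\bar\Phi\big((\tfrac12+\eta)\lambda\sqrt{2\delta'}\big)=K^{-\tau(1+2\eta)^2(1+\eta)+o(1)} .$$
Letting $\eta\to0$ yields $P(A_j)=K^{-\tau+o(1)}$, uniformly in $j$. Chebyshev's inequality for the sum of the independent indicators finishes the proof. ∎

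## References

[1] E. Arias-Castro, D. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51, 2005.

[2] N. Aronszajn and P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific J. Math.* 6, 1956.

[3] R. Baranowski, Y. Chen and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81, 2019.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46, 2018.

[6] H. P. Chan and G. Walther. Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23, 2013.

[7] P. Datta and B. Sen. Optimal inference with a multidimensional multiscale statistic. *Electron. J. Stat.* 15, 2021. arXiv:1806.02194.

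[8] L. Davis and G. Walther. An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219, 2026.

[9] L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 2001.

[10] K. Frick, A. Munk and H. Sieling. Multiscale change point inference. *J. R. Stat. Soc. B* 76, 2014.

[11] C. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* 13, 2012.

[12] X. J. Jeng, T. T. Cai and H. Li. Optimal sparse segment identification with application in copy number variation analysis. *J. Amer. Statist. Assoc.* 105, 2010.

[13] J. Kou. Identifying the support of rectangular signals in Gaussian noise. arXiv:1703.06226, 2017.

[14] J. Kou and G. Walther. Large-scale inference with block structure. *Ann. Statist.* 50, 2022.

[15] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

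[16] A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. *Bernoulli* 4, 1998.

[17] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51, 2023.
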